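# THE ROLE OF THE INNER STEP IN THE COMPOSITE RESOLVENT ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the inner step of the composite iteration of Su and Qin can change the outcome of the iteration. We take regular anchoring weights, such as $1/(n+2)$, and convergent control parameters, with a fixed limiting resolvent parameter and a nondegenerate outer step. We study the set $\Gamma\subset[0,1]$ of limiting inner parameters $\gamma$ that give strong convergence; $\gamma=1$ corresponds to no inner step. In every Banach space, $\Gamma$ is closed and the limit is a Lipschitz function of $(1-\gamma)^2$. If some value of the duality map has dimension at least two, every closed set occurs, and the limit can be any such function with values in a fixed line. If the dual space is 2-uniformly rotund, as it is for every normed plane, the limit does not depend on $\gamma$, and $1\in\Gamma$ forces $\Gamma=[0,1]$. In every nonsmooth space, each closed set omitting $1$ occurs. Together these results determine the possible sets $\Gamma$ in every finite-dimensional normed space.

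*AMS Mathematics Subject Classification (2020):* 47H06, 47J25, 47H09, 46B20

*Key words and phrases:* Accretive operator, Resolvent, Composite iteration, Nonsmooth norm, 2-uniform rotundity

## 1. Introduction and Preliminaries

Throughout, $E$ is a real Banach space. For $x\in E$ put
$$S(x)=\{f\in E^*:\ \|f\|\le1,\ f(x)=\|x\|\},$$
so that $\|x\|S(x)$ is the value of the duality map at $x$. An operator $A\subset E\times E$ is accretive if, for all $(y,a),(y',a')\in A$, some $f\in S(y-y')$ satisfies $f(a-a')\ge0$. Equivalently,
$$\|y-y'\|\le\|y-y'+\theta(a-a')\|,\qquad \theta\ge0. \tag{1.1}$$
It is $m$-accretive if moreover $I+\lambda A$ is onto for all $\lambda>0$. The resolvents $J_\lambda=(I+\lambda A)^{-1}$ are then nonexpansive maps of $E$ whose fixed point set is $F=A^{-1}(0)$. For example, $I-T$ is $m$-accretive when $T:E\to E$ is nonexpansive. See [2] for these facts. In what follows $A$ is $m$-accretive and $F\ne\emptyset$.

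Reich [10] proved that, when $E$ is uniformly smooth, $J_\lambda u$ converges strongly to a point of $F$ as $\lambda\to\infty$, for every $u\in E$. Kim and Xu [5] and Xu [14] approximated this point by the iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n. \tag{1.2}$$
Su and Qin [12] added a relaxation and an inner step:
$$\begin{cases}z_n=\gamma_nx_n+(1-\gamma_n)J_{r_n}x_n,\\ y_n=\beta_nx_n+(1-\beta_n)J_{r_n}z_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.\end{cases} \tag{1.3}$$
Related composite schemes were studied in [3], [4], [9]. Aoyama and Toyoda [1] removed the variation conditions on the parameters of (1.2) in uniformly convex spaces with a uniformly Gâteaux differentiable norm. All these convergence theorems assume a smooth norm, and they give the same limit for (1.2) and (1.3). This suggests the following question.

*Can the inner step ever make a difference? Can it create convergence, destroy convergence, or move the limit, and in which spaces?*

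We study this question under the conditions

**(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sup_n|1/\alpha_{n+1}-1/\alpha_n|<\infty$;

**(C2)** $\beta_n,\gamma_n\in[0,1]$, $r_n>0$, and $\beta_n\to\beta<1$, $\gamma_n\to\gamma$, $r_n\to r\in(0,\infty)$.

Condition (C1) differs from the bounded variation condition of [12], but both cover $\alpha_n=(n+2)^{-a}$ for $0<a\le1$. The number $r$ is fixed throughout. Replacing $A$ by $rA$, we take $r=1$.

By Lemma 3 below, for given $A$ and $u$ the convergence of (1.3) and its limit depend on $\gamma$ alone. Let $\Gamma(A,u)$ be the set of $\gamma\in[0,1]$ for which (1.3) converges strongly, and let $P(\gamma)\in F$ be the limit. The scheme (1.2) belongs to the case $\gamma=1$.

The answer is governed by
$$\nu(E)=\sup_{x\ne0}\dim S(x),$$
where $\dim$ is affine dimension. Thus $\nu(E)=0$ means that $E$ is smooth. For finite-dimensional $E$ we obtain the following classification.

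| | Sets that occur as $\Gamma(A,u)$ | Limit $P(\gamma)$ |
|---|---|---|
| $\nu(E)=0$ | $[0,1]$ only | independent of $\gamma$ |
| $\nu(E)=1$ | $[0,1]$ and the closed sets omitting $1$ | independent of $\gamma$ |
| $\nu(E)\ge2$ | all closed sets | can vary with $\gamma$ |

The first row is the classical situation. To our knowledge the other two are new. In the second row the inner step can create convergence, but it can neither destroy convergence nor move the limit. In the third row it can do all three. The third row holds in every Banach space with $\nu(E)\ge2$, such as $\ell^1$, $c_0$ and $C[0,1]$. The second holds in every nonsmooth space whose dual has the following property, introduced by Sullivan [13].

The space $E^*$ is *2-uniformly rotund* if, for sequences in its unit ball,
$$\|f_n+g_n+h_n\|\to3\quad\Longrightarrow\quad\|g_n-f_n\|\operatorname{dist}\big(h_n-f_n,\ \mathbb R(g_n-f_n)\big)\to0. \tag{1.4}$$
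Sullivan measures the area of the triangle by a determinant, which differs from this product by a factor of at most two. Since (1.4) has an $\varepsilon$–$\delta$ form, it also holds for limits along ultrafilters.

In finite dimensions, compactness shows that (1.4) is equivalent to $\nu(E)\le1$. In particular it holds for every normed plane. It also holds if $E$ is uniformly smooth, or is the $\ell^\infty$-sum of two uniformly smooth spaces. In the latter case, all functionals that almost norm a unit vector $(x_1,x_2)$ lie near one segment $[(f_1,0),(0,f_2)]$, with $f_i\in S(x_i)$.

Some ingredients come from earlier work. Divergence of approximating curves in nonsmooth spaces is a known phenomenon, cf. [7]. The idea of building a nonexpansive map from an oscillating Lipschitz function and a flat piece of a sphere goes back to Kohlberg and Neyman [6]. Lemma 3 adapts the Tauberian argument of Ziliotto [15], [16], and the fact that relaxation only reparametrizes the approximating curve appears in Sorin and Vigeral [11]. The closest analogue of our examples is in the work of Novikov [8], where changing the stage duration of a game with signals changes its limit value or the existence of that value. These works do not treat the inner step or its relation to $\nu(E)$.

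The proofs of the main results use five lemmas.

**Lemma 1.** *Let $(y,a)\in A$, $\rho\ge0$ and $\rho'>0$. Let $(y',a')\in A$ be the unique pair with $y'+\rho'a'=y+\rho a$. Then $\|y'-y\|\le|\rho-\rho'|\,\|a\|$. If $\rho\le\rho'$, then $\|a'\|\le\|a\|$.*

*Proof.* The first claim follows from $y=J_{\rho'}(y+\rho'a)$ and $y'=J_{\rho'}(y+\rho a)$. The second follows from $\rho'\|a'\|\le\rho\|a\|+\|y-y'\|$. □

In particular, $\|J_\lambda y-y\|\le\lambda\|a\|$, the map $\lambda\mapsto J_\lambda x$ is continuous, and $\|J_\lambda x-J_1x\|\le|\lambda-1|\,\|x-J_1x\|$.

From now on we write
$$c=1-\gamma,\qquad c'=1-\gamma',\qquad T_\gamma=J_1(\gamma I+cJ_1).$$
The *stages* of $T_\gamma$ at $x$ are the pairs $(v,a),(w,b)\in A$ defined by
$$v+a=x,\qquad w+b=v+\gamma a.$$
Then
$$T_\gamma x=w,\qquad x-w=ca+b,\qquad v-w=b-\gamma a. \tag{1.5}$$

**Lemma 2.** *The stages satisfy*
$$\|v-w\|\le\frac c{1+c}\|x-w\|,\qquad\|b\|\le\|a\|\le\tfrac32\|x-w\|,\qquad\|x-w\|\le2\|a\|.$$
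*In particular, the fixed point set of $T_\gamma$ is $F$.*

*Proof.* For the first inequality use (1.1) and the identity
$$v-w+\frac{a-b}{1+c}=\frac c{1+c}(ca+b).$$
The others follow from Lemma 1, from $a=(x-w)-(v-w)$, and from (1.5). □

Since $T_\gamma$ is nonexpansive,
$$f\big((I-T_\gamma)y-(I-T_\gamma)y'\big)\ge0\qquad\text{for all }f\in S(y-y'). \tag{1.6}$$
For $s>0$ the contraction principle gives a unique solution $x=x_\gamma(s)$ of
$$x-T_\gamma x=s(u-x). \tag{1.7}$$
For each $p\in F$, both $x$ and $T_\gamma x$ lie within $\|u-p\|$ of $p$. Hence both lie within $M:=2\operatorname{dist}(u,F)$ of $u$.

**Lemma 3.** *Assume (C1) and (C2), and let $x_0\in E$. The sequence (1.3) converges to $p$ if and only if $x_\gamma(s)\to p$ as $s\to0$, and then $p\in F$. For $\gamma=1$ this is equivalent to $J_\lambda u\to p$ as $\lambda\to\infty$.*

*Proof.* Write (1.3) as $x_{n+1}=\alpha_nu+(1-\alpha_n)U_nx_n$ with $U_n$ nonexpansive, and put $U=\beta I+(1-\beta)T_\gamma$. By Lemmas 1 and 2,
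$$\|U_nx-Ux\|\le\varepsilon_n\|x-J_1x\|,\qquad\varepsilon_n=|\gamma_n-\gamma|+2|r_n-1|+2|\beta_n-\beta|\to0.$$
The solution of $\zeta_t=tu+(1-t)U\zeta_t$ is $\zeta_t=x_\gamma\big(t/((1-t)(1-\beta))\big)$. By Lemma 2, $\|\zeta_t-J_1\zeta_t\|\le Ct$ for $t\le1/2$, with $C$ constant. Hence
$$\|x_{n+1}-\zeta_t\|\le(1-\alpha_n)\|x_n-\zeta_t\|+M|\alpha_n-t|+C\varepsilon_nt.$$

Let $L\ge1$ bound the supremum in (C1), and fix $0<\delta\le1/(2L)$. For large $m$ put $t=\alpha_m$ and $m^+=m+\lceil\delta/t\rceil$. If $m\le n<m^+$, then $|t/\alpha_n-1|\le L\delta$. Therefore $\alpha_n\ge t/2$ and $|\alpha_n-t|\le2L\delta t$. It follows that
$$\|x_n-\zeta_t\|\le(1-t/2)^{n-m}\|x_m-\zeta_t\|+2LM\delta^2+o(1),\qquad m\le n\le m^+, \tag{1.8}$$
where $o(1)$ refers to $m\to\infty$ and is uniform in $n$. At $n=m^+$ the first factor is at most $e^{-\delta/2}$.

Suppose $\zeta_t\to p$. Applying (1.8) along $m_{i+1}=m_i^+$ gives
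$$\limsup_i\|x_{m_i}-p\|\le\frac{2LM\delta^2}{1-e^{-\delta/2}}=O(\delta).$$
Applying it to the intermediate indices gives $\limsup_n\|x_n-p\|=O(\delta)$. Thus $x_n\to p$.

Conversely, suppose $x_n\to p$. Then (1.8) at $n=m^+$ gives $\limsup_m\|\zeta_{\alpha_m}-p\|=O(\delta)$, so $\zeta_{\alpha_m}\to p$. The defining equation yields $\|\zeta_t-\zeta_{t'}\|\le M|t-t'|/t'$. Since $\alpha_{m+1}/\alpha_m\to1$, we get $\zeta_t\to p$.

By (1.7) any limit is fixed by $T_\gamma$, so it lies in $F$. Finally, for $\gamma=1$ the first stage at $x_1(s)$ satisfies $a=s(u-v-a)$. Thus $v=J_{1+1/s}u$ and $\|x_1(s)-v\|\le sM$. □

The last two lemmas prepare the examples.

**Lemma 4.** *Let $m\in\{1,2\}$ and $\nu(E)\ge m$. There are $e_0,\dots,e_m\in E$ and $\pi_0,\dots,\pi_m\in E^*$ such that $\|e_0\|=1$, $\pi_i(e_j)=\delta_{ij}$ and*
$$\sum_{i=0}^m|\pi_i(y)|\le\|y\|,\qquad y\in E.$$

*Proof.* Choose a unit vector $e_0$ such that $S(e_0)$ contains an $m$-simplex, and let $\pi_0$ be its barycentre. Choose linearly independent $\pi_1,\dots,\pi_m$ parallel to the simplex, so small that $\pi_0\pm\pi_1\pm\dots\pm\pi_m\in S(e_0)$ for all signs. This gives the inequality, and $\pi_i(e_0)=\delta_{i0}$. The functionals $\pi_0,\dots,\pi_m$ are linearly independent, so $e_1,\dots,e_m$ exist. □

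We shall use the following functions of $\gamma$, in which $\varepsilon>0$ is a parameter:
$$V=\frac2{2+c},\qquad W=\frac{2-c}{2+c},\qquad\mu_-=\varepsilon\,\frac{4+c}{4+2c},\qquad\mu_+=\frac{4\varepsilon}{4-c^2}.$$
Note that $cV+W=1$. Both $\mu_-$ and $\mu_+$ are injective, and $0<\mu_-\le\varepsilon\le\mu_+\le4\varepsilon/3$. Each equals $\varepsilon$ only at $\gamma=1$.

**Lemma 5.** *In the setting of Lemma 4, let*
$$Ty=G(y)e_0\quad(m=1),\qquad\quad Ty=G(y)e_0+\varepsilon\pi_1(y)e_2\quad(m=2),$$
*where $G:E\to\mathbb R$ and $G(0)=0$. Suppose that $T$ is nonexpansive. Put $A=I-T$ and $u=u_0e_0+Ke_1$ with $K>0$. Then $x_\gamma(s)$ lies in the span of the $e_i$, and $\pi_i(x_\gamma(s))=O(s)$ for $i\ge1$. The stages at $x_\gamma(s)$ satisfy*
$$\pi_1(v)=sKV+O(s^2),\qquad\pi_1(w)=sKW+O(s^2),$$
*and, if $m=2$,*
$$\pi_2(v)=sKV\mu_-+O(s^2),\qquad\pi_2(w)=sKW\mu_++O(s^2).$$

*Proof.* The span contains $u$, and it is invariant under $J_1$ because $2J_1y=y+TJ_1y$. So it contains $x_\gamma(s)$.

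Let $m=2$, $\pi=(\pi_1,\pi_2)$ and $N(\eta_1,\eta_2)=(0,\eta_1)$. Then $\pi J_1=R\pi$, where
$$R=(2I-\varepsilon N)^{-1}=\tfrac12I+\tfrac\varepsilon4N.$$
By (1.7), $\eta=\pi(x_\gamma(s))$ solves $(I-R)(I+cR)\eta=s((K,0)-\eta)$. Hence $\eta=O(s)$. Up to $O(s^2)$, the vectors $\pi(v)$ and $\pi(w)$ equal $sKH(R)(1,0)$, with
$$H(\rho)=\frac{\rho}{(1-\rho)(1+c\rho)}\qquad\text{and}\qquad H(\rho)=\frac{\rho(\gamma+c\rho)}{(1-\rho)(1+c\rho)}$$
respectively. Since $N^2=0$, we have $H(R)=H(\frac12)I+\frac\varepsilon4H'(\frac12)N$, and this gives the formulas. For $m=1$ keep only the first coordinate. □

## 2. Main Results

Conditions (C1) and (C2), with $r=1$, are in force throughout this section. By Lemma 3 we may work with $x_\gamma(s)$ in place of $\{x_n\}$.

**Theorem 1.** *Let $E$ be any Banach space, $A$ an $m$-accretive operator with a zero, and $u\in E$. Then $\Gamma(A,u)$ is closed, and*
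$$\|P(\gamma)-P(\gamma')\|\le4\operatorname{dist}(u,F)\,\big|(1-\gamma)^2-(1-\gamma')^2\big|,\qquad\gamma,\gamma'\in\Gamma(A,u).$$

*Proof.* Let $0<\tau<1/2$, $t=(1+c)\tau$ and $x=x_\gamma(t/(1-t))$. Put $v=J_1x$, $z=\gamma x+cv$ and $w=w_\gamma(\tau)=J_1z$. Then $x=tu+(1-t)w$. Hence $\|x-w\|\le tM$, and Lemma 2 gives $\|v-w\|\le c\tau M$.

Use primes for the same objects with $\gamma'\in[0,1]$ in place of $\gamma$ and the same $\tau$. Then
$$\|v-v'\|\le\|x-x'\|\le(1-t')\|w-w'\|+\tau M|c-c'|.$$
Moreover $z=w+c(v-w)+\gamma t(u-w)$, which gives
$$z-z'=c'(v-v')+\gamma'(1-t')(w-w')+(c-c')(v-w)+(\gamma t-\gamma't')(u-w).$$
Since $\gamma t=\tau(1-c^2)$ and $\|w-w'\|\le\|z-z'\|$, we obtain
$$t'\|w-w'\|\le\tau M\big(c'|c-c'|+c|c-c'|+|c^2-c'^2|\big).$$
As $t'\ge\tau$, it follows that
$$\|w_\gamma(\tau)-w_{\gamma'}(\tau)\|\le2M|c^2-c'^2|. \tag{2.1}$$
Now $\gamma\in\Gamma(A,u)$ exactly when $w_\gamma(\tau)$ is Cauchy as $\tau\to0$, and its limit is then $P(\gamma)$. Both assertions follow because (2.1) is uniform in $\tau$. □

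When $\nu(E)\ge2$, neither the closedness nor the form of this modulus can be improved.

**Theorem 2.** *Assume that $\nu(E)\ge2$, and let $e_0$ be as in Lemma 4 with $m=2$. Let $\Gamma\subset[0,1]$ be closed, and let $\varphi:\Gamma\to\mathbb R$ be Lipschitz as a function of $(1-\gamma)^2$. Then there are a nonexpansive map $T:E\to E$ with $T0=0$ and a point $u\in E$ such that, for $A=I-T$,*
$$\Gamma(A,u)=\Gamma\qquad\text{and}\qquad P(\gamma)=\varphi(\gamma)e_0\quad(\gamma\in\Gamma).$$

*Proof.* Extend $\varphi$ to $[0,1]$ so that it remains Lipschitz in $c^2$. Put $\varepsilon=1/(2\|e_2\|)$. Define $\psi:[0,2\varepsilon]\to\mathbb R$ by
$$\psi(\mu_+(\gamma))=\frac{\varphi(\gamma)-\varphi(1)}{W(\gamma)},\qquad\gamma\in[0,1],$$
with $\psi=0$ on $[0,\varepsilon]$ and $\psi$ constant on $[4\varepsilon/3,2\varepsilon]$.

The function $\psi$ is Lipschitz. Indeed, $\mu_+$ is bi-Lipschitz in $c^2$. The numerator is Lipschitz in $c^2$ and is $O(c^2)$, while $1/W$ is bounded and Lipschitz in $c$. So the quotient is Lipschitz in $c^2$, because $\min(c,c')^2|c-c'|\le|c^2-c'^2|$.

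Let $\Sigma=\{0\}\cup\mu_-(\Gamma)\cup\mu_+(\Gamma)$, a closed set. On the cone $\eta_1>0$, $0\le\eta_2\le2\varepsilon\eta_1$ put
$$h(\eta_1,\eta_2)=\eta_1\Big[\psi(\eta_2/\eta_1)+\operatorname{dist}(\eta_2/\eta_1,\Sigma)\cos\log\eta_1\Big].$$
The bracket is a bounded Lipschitz function of $(\eta_2/\eta_1,\log\eta_1)$, so $h$ is Lipschitz on the cone. Extend it to a Lipschitz function on $\mathbb R^2$ with the $\ell^1$-norm. By continuity $h(0)=0$. Choose $K>2\operatorname{Lip}(h)$ and set, with $\pi=(\pi_1,\pi_2)$,
$$Ty=\Big(\pi_0(y)+\frac{h(\pi y)}K\Big)e_0+\varepsilon\pi_1(y)e_2,\qquad u=\varphi(1)e_0+Ke_1.$$
By Lemma 4, $T$ is nonexpansive.

We have $\pi_0(Ay)=-h(\pi y)/K$. Applying $\pi_0$ to $ca+b=s(u-x_\gamma(s))$ gives
$$\pi_0(x_\gamma(s))=\varphi(1)+\frac{c\,h(\pi v)+h(\pi w)}{sK}. \tag{2.2}$$
By Lemma 5 the right side equals
$$\varphi(\gamma)+cV\operatorname{dist}(\mu_-,\Sigma)\cos\log(sKV)+W\operatorname{dist}(\mu_+,\Sigma)\cos\log(sKW)+O(s).$$

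If $\gamma\in\Gamma$, both distances vanish, and $x_\gamma(s)\to\varphi(\gamma)e_0$.

If $\gamma\notin\Gamma$, then $\mu_+(\gamma)\notin\Sigma$. Choose $s_k\to0$ with $\cos\log(s_kKW)=(-1)^k$. The two oscillating terms then add up to
$$(-1)^k\big[cV\operatorname{dist}(\mu_-,\Sigma)\cos\log(V/W)+W\operatorname{dist}(\mu_+,\Sigma)\big].$$
The bracket is positive because $1\le V/W\le2$. Hence $x_\gamma(s)$ diverges. □

**Example.** The limit can move even for a piecewise linear operator. In $\mathbb R^3$ with the $\ell^1$-norm let
$$A(y_0,y_1,y_2)=\Big(-\tfrac12\max\{0,\,y_2-\tfrac12y_1\},\ \ y_1,\ \ y_2-\tfrac12y_1\Big),\qquad u=(0,1,0).$$
Then $I-A$ is nonexpansive. Lemma 5 and the computation (2.2), with $\varepsilon=1/2$ and $K=1$, show that (1.3) converges for every $\gamma$, and
$$P(\gamma)=\Big(\frac{(1-\gamma)^2}{4(3-\gamma)^2},\,0,\,0\Big).$$
Thus distinct inner parameters select distinct zeros.

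The next two theorems show that the inner step can neither destroy convergence nor move the limit when $E^*$ is 2-uniformly rotund. We fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

**Theorem 3.** *Assume that $E^*$ is 2-uniformly rotund and that $A$ is $m$-accretive with a zero. If $J_\lambda u\to p$ as $\lambda\to\infty$, or equivalently if (1.2) converges to $p$, then (1.3) converges to $p$ for every $\gamma\in[0,1]$.*

*Proof.* By Lemma 3, $p\in F$, and we may take $\gamma<1$. Suppose that $s_n\to0$ and $\|x_\gamma(s_n)-p\|\to d>0$. Let $(v_n,a_n),(w_n,b_n)$ be the stages at $x_\gamma(s_n)$. By Lemma 2, $a_n/s_n$ and $b_n/s_n$ are bounded. In the ultrapower $E_{\mathcal U}$ put
$$\xi=(x_\gamma(s_n)-p),\qquad a=(a_n/s_n),\qquad b=(b_n/s_n),\qquad k=u-p.$$
Then (1.5) and (1.7) give
$$ca+b=k-\xi. \tag{2.3}$$

Let $\mathcal S$ be the set of $f$ in the unit ball of $(E^*)_{\mathcal U}$ with $f(\xi)=d$. By (1.4), any three of its points are collinear. So there is $\ell\in(E^*)_{\mathcal U}$ with $\ell(\xi)=0$ such that all differences of elements of $\mathcal S$ are multiples of $\ell$. If $\mathcal S$ is a point, take $\ell=0$. Choose the sign of $\ell$ so that
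$$\ell(k)=c\,\ell(a)+\ell(b)\ge0.$$

First we compare both stages with a common point of the resolvent curve. Given $\tau>0$, put $o_n=J_{1/(\tau s_n)}u$. For $\tau=0$ put $o_n=p$. In both cases $o_n\to p$ and $\tau s_n(u-o_n)\in Ao_n$. Accretivity provides $f_n\in S(v_n-o_n)$ and $g_n\in S(w_n-o_n)$ with
$$f_n\big(a_n-\tau s_n(u-o_n)\big)\ge0,\qquad g_n\big(b_n-\tau s_n(u-o_n)\big)\ge0.$$
Adding $(f_n-g_n)(v_n-o_n)\ge0$ and $(g_n-f_n)(w_n-o_n)\ge0$ gives $(f_n-g_n)(v_n-w_n)\ge0$. Divide by $s_n$ and pass to the ultrapower. We obtain $f_\tau,g_\tau\in\mathcal S$ such that
$$f_\tau(a-\tau k)\ge0,\qquad g_\tau(b-\tau k)\ge0,\qquad(f_\tau-g_\tau)(b-\gamma a)\ge0. \tag{2.4}$$

Next we find a single $f\in\mathcal S$ and numbers $\tau,\tau'\ge0$ with
$$c\tau+\tau'=1,\qquad f(a-\tau k)\ge0,\qquad f(b-\tau'k)\ge0. \tag{2.5}$$

*Case 1: $\ell(a)\ge0$ and $\ell(b)\ge0$.* Choose $\tau,\tau'\ge0$ with $c\tau+\tau'=1$, $\ell(a)=\tau\ell(k)$ and $\ell(b)=\tau'\ell(k)$. This is also possible when $\ell(k)=0$, since then $\ell(a)=\ell(b)=0$. All elements of $\mathcal S$ agree on $a-\tau k$, and they all agree on $b-\tau'k$. By (2.4), any of them satisfies (2.5).

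In the remaining cases take $\tau=\tau'=1/(1+c)$, so that $c\,\ell(a-\tau k)+\ell(b-\tau k)=0$.

*Case 2: $\ell(a)<0$.* Then $\ell(b)>0$, so $\ell(b-\gamma a)>0$. By (2.4), $f_\tau-g_\tau$ is a nonnegative multiple of $\ell$. Also $\ell(a-\tau k)<0$, whence $\ell(b-\tau k)>0$. Thus $f_\tau(b-\tau k)\ge g_\tau(b-\tau k)\ge0$, and $f=f_\tau$ satisfies (2.5).

*Case 3: $\ell(b)<0$.* Then $\ell(a)>0$, so $\ell(b-\gamma a)<0$. Now $g_\tau-f_\tau$ is a nonnegative multiple of $\ell$, and $\ell(a-\tau k)>0$. Hence $f=g_\tau$ satisfies (2.5).

Finally, (2.3) and (2.5) give $0\le f(ca+b-k)=-d$, a contradiction. □

The limit remains independent of $\gamma$ even when the resolvent curve diverges.

**Theorem 4.** *Assume that $E^*$ is 2-uniformly rotund, that $A$ is $m$-accretive with a zero, and that $u\in E$. Then $P$ is constant on $\Gamma(A,u)$.*

*Proof.* By Theorem 3 we may assume $1\notin\Gamma(A,u)$. Suppose that $\gamma'<\gamma<1$ belong to $\Gamma(A,u)$, and that $p=P(\gamma)$ and $p'=P(\gamma')$ satisfy $d=\|p'-p\|>0$. Note that $0<c<c'$ and $\gamma>0$. Put $x_\gamma(0)=p$ and $x_{\gamma'}(0)=p'$. Limits in $n$ are taken along $\mathcal U$, and statements about $n$ are meant for $\mathcal U$-almost all $n$.

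The idea is that, midway between $p$ and $p'$, the two schemes push in opposite directions. Alternating the inner step of one with the inverse inner step of the other will then make a bounded quantity grow geometrically.

*Step 1. The set $S=S(p'-p)$ is a nondegenerate segment.* By (1.6), every $f_s\in S(p'-x_\gamma(s))$ satisfies $f_s(u-x_\gamma(s))\le0$. A weak* cluster point as $s\to0$ is some $f\in S$ with $f(u-p)\le0$. In the same way, comparing $x_{\gamma'}(s)$ with $p$ gives $f'\in S$ with $f'(u-p')\ge0$, that is, $f'(u-p)\ge d$.

By (1.4), $S$ lies on a line. Hence $S=[f_0,f_1]$ with
$$f_0(u-p)\le0,\qquad f_1(u-p)\ge d. \tag{2.6}$$
Put $\ell=f_1-f_0$ and $\kappa=\ell(u-p)=\ell(u-p')>0$. Choose $g\in S$ with $g(u-p)=d/2$. Then $g(u-p')=-d/2$.

*Step 2. Norming functionals near midpoints.* Let $C$ be the intersection of the closed balls of radius $d/2$ about $p$ and $p'$. It is nonempty and invariant under every $J_\lambda$. For $q\in C$ and $f\in S$ we have $f(q-p)=f(p'-q)=d/2$. In particular, $\ell(q-p)=0$.

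Let $q_n\in C$, and let $m_n$ denote either the sequence $q_n-p$ or the sequence $p'-q_n$. Suppose that $h_n\to0$ and $\phi_n\in S(m_n+h_n)$. We claim:

(a) $\phi_n$ converges in norm to some $\phi\in S$.

(b) Suppose $h_n=\sigma_n\xi_n$ with $\sigma_n>0$ and $\xi_n$ bounded. Then $\phi=f_1$ if $\lim\ell(\xi_n)>0$, and $\phi=f_0$ if $\lim\ell(\xi_n)<0$.

Evaluation at $m_n$ shows that $\|f_0+f_1+\phi_n\|\to3$. By (1.4), $\phi_n$ approaches the line through $f_0$ and $f_1$, and hence converges to a point of that line. The line meets the unit ball exactly in $S$, which proves (a). For $f\in S$ we have $\phi_n(m_n+h_n)\ge f(m_n+h_n)$ and $\phi_n(m_n)\le f(m_n)$. So $(\phi_n-f)(\xi_n)\ge0$. Taking $f=f_1$ or $f=f_0$ proves (b).

*Step 3. A starting pair.* Put $\sigma_n=(\|x_\gamma(1/n)-p\|+1/n)^{1/2}$. Then $\sigma_n\to0$ and $x_\gamma(1/n)-p=o(\sigma_n)$. Choose $q_n\in C$ such that $Aq_n$ contains a vector of norm at most $\sigma_n/n$. For instance, take $q_n=J_\mu((p+p')/2)$ with $\mu$ large. Fix $e\in E$ with $\ell(e)=1$, and put $\zeta_n=q_n+\sigma_ne$. By Lemma 1,
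$$\|J_\lambda\zeta_n-q_n\|\le(\|e\|+1)\sigma_n,\qquad1\le\lambda\le n. \tag{2.7}$$

We claim that $\ell(J_n\zeta_n-p)<\sigma_n/2$. Suppose not, put $y_n=J_n\zeta_n$, and take $\phi_n\in S(y_n-x_\gamma(1/n))$. By (2.7) and (b), $\phi_n\to f_1$. The vector $(\zeta_n-y_n)/n\in Ay_n$ is $o(1/n)$. So $y_n-T_\gamma y_n=o(1/n)$ by Lemmas 1 and 2. Apply (1.6) to $y_n$ and $x_\gamma(1/n)$, and multiply by $n$. In the limit $f_1(u-p)\le0$, contrary to (2.6).

Hence there is a least $\lambda_n\in[1,n]$ with $\ell(J_{\lambda_n}\zeta_n-p)\le\sigma_n/2$. Put
$$y_n^*=J_{\lambda_n}\zeta_n,\qquad a_n^*=\frac{\zeta_n-y_n^*}{\lambda_n}\in Ay_n^*,\qquad t_n=\frac{\sigma_n}{\lambda_n},\qquad\theta=\lim\frac{t_n}{\sigma_n}\in[0,1].$$
Then $a_n^*=O(t_n)$ and $\ell(a_n^*)\ge t_n/2$. If $\theta=0$, then $\lambda_n>1$, and by continuity $\ell(y_n^*-p)=\sigma_n/2$.

*Step 4. Positive pairs.* Call a sequence $(y,a)=((y_n,a_n))$ in $A$ *admissible* if $y_n-y_n^*=O(t_n)$ and $a_n=O(t_n)$. For such a sequence and $f\in E^*$ write
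$$\eta(y)=\lim\frac{\ell(y_n-p)}{\sigma_n},\qquad f[a]=\lim\frac{f(a_n)}{t_n}.$$
We have
$$\eta(y)>0\ \Rightarrow\ \ell[a]\ge0,\qquad\quad\eta(y)<0\ \Rightarrow\ \ell[a]\le0. \tag{2.8}$$
To see this, use $p,p'\in F$ to choose $\phi_n\in S(y_n-p)$ and $\phi_n'\in S(p'-y_n)$ with $\phi_n(a_n)\ge0\ge\phi_n'(a_n)$. Note that $y_n-q_n=O(\sigma_n)$. If $\eta(y)>0$, then (b) gives $\phi_n\to f_1$ and $\phi_n'\to f_0$, so $f_1[a]\ge0\ge f_0[a]$. If $\eta(y)<0$, the roles of $f_0$ and $f_1$ are exchanged.

Call an admissible pair *positive* if $\eta(y)\ge0$ and $\ell[a]\ge0$. Since $\ell[a^*]\ge1/2$, (2.8) shows that $(y^*,a^*)$ is positive.

Let $(y,a)$ be positive, let $\rho\ge0$ and $\rho'>0$, and define $(y',a')$ in $A$ termwise by $y'+\rho'a'=y+\rho a$. We claim that $(y',a')$ is positive. It is admissible by Lemma 1. If $\theta=0$, then $\eta(y')=1/2$ and (2.8) applies. If $\theta>0$, then
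$$\eta(y')+\rho'\theta\,\ell[a']=\eta(y)+\rho\theta\,\ell[a]\ge0.$$
By (2.8) the two terms on the left cannot have strictly opposite signs. So both are nonnegative.

*Step 5. The two schemes push in opposite directions.* Let $(y,a)$ be positive. Define $(w,b)$ and $(w',b')$ in $A$ by $w+b=y+\gamma a$ and $w'+b'=y+\gamma'a$. Both pairs are positive. We claim that
$$g[ca+b]\ge\frac d{2\kappa}\,\ell[ca+b]\ge0,\qquad g[c'a+b']\le0. \tag{2.9}$$

Put $Y_n=y_n+a_n$. By (1.5), $Y_n-T_\gamma Y_n=ca_n+b_n$. Let $\tau=\ell[ca+b]/\kappa\ge0$. Apply (1.6) to $Y_n$ and $x_\gamma(\tau t_n)$, divide by $t_n$, and use (a). This gives $\phi\in S$ with
$$\phi[ca+b]-\tau\phi(u-p)\ge0.$$
By the choice of $\tau$, the left side is the same for all $\phi\in S$. Taking $\phi=g$ proves the first inequality.

For the second, put $\tau'=\ell[c'a+b']/\kappa\ge0$ and apply (1.6), for $T_{\gamma'}$, to $x_{\gamma'}(\tau't_n)$ and $Y_n$. The same argument gives $g[c'a+b']\le\tau'g(u-p')\le0$.

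*Step 6. Conclusion.* Apply (2.9) to $(y^*,a^*)$. Since $c\,\ell[a^*]>0$, we get $c\,g[a^*]+g[b]>0$. So there is a positive pair $(y^0,a^0)$ with $g[a^0]>0$. Define pairs $(y^{k+1},a^{k+1})$ and $(w^k,b^k)$ in $A$ recursively by
$$y^k+\gamma'a^k=y^{k+1}+\gamma a^{k+1}=w^k+b^k.$$
All of them are positive by Step 4. Use the second inequality of (2.9) for $(y^k,a^k)$ and the first for $(y^{k+1},a^{k+1})$:
$$c'g[a^k]+g[b^k]\le0\le c\,g[a^{k+1}]+g[b^k].$$
Thus $g[a^k]\ge(c'/c)^kg[a^0]\to\infty$. On the other hand $\gamma'<\gamma$, so Lemma 1 gives $\|a_n^{k+1}\|\le\|a_n^k\|$. Hence $g[a^k]\le\lim\|a_n^0\|/t_n<\infty$ for all $k$, a contradiction. □

The converse of Theorem 3 fails in every nonsmooth space. There the inner step can create convergence, on any prescribed closed set of parameters omitting $1$.

**Theorem 5.** *Assume that $E$ is not smooth. Let $\Gamma\subset[0,1]$ be closed with $1\notin\Gamma$. Then there are a nonexpansive map $T:E\to E$ with $T0=0$ and a point $u\in E$ such that $\Gamma(I-T,u)=\Gamma$.*

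*Proof.* First we construct a scalar function. The map $\Lambda(\gamma)=\log(V/W)=\log\frac2{1+\gamma}$ is a homeomorphism of $[0,1]$ onto $[0,\log2]$. The closed set $D=\Lambda(\Gamma)\cup\{1\}$ does not contain $0$. Choose $\omega\in(0,1/2]$ with $\omega\le W\le1-\omega$ on $\Gamma$, and a dense sequence $(\Lambda_n)_{n\ge1}$ in $[0,\log2]$. Put
$$Z_n=\{-10n,\ -10n+\Lambda_n\},\qquad\delta_n=\omega\operatorname{dist}(\{0,\Lambda_n\},D)\le\tfrac12,$$
$$g(\xi)=\max_{n\ge1}\big[\delta_n-\operatorname{dist}(\xi,Z_n)\big],\qquad g_\gamma(\xi)=Wg(\xi)+(1-W)g(\xi+\Lambda(\gamma)).$$
The function $g$ is 1-Lipschitz, and it is bounded on $(-\infty,0]$.

Let $\gamma\in\Gamma$. We claim that $g_\gamma\le0$. This is clear unless $g$ is positive at $\xi$ or at $\xi+\Lambda(\gamma)$. In that case both points lie within distance $2$ of the same $Z_n$, and both maxima are attained at this $n$. The two distances to $Z_n$ add up to at least $\operatorname{dist}(\Lambda(\gamma),\{0,\Lambda_n\})\ge\delta_n/\omega$. Both weights are at least $\omega$, so $g_\gamma(\xi)\le0$.

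Let $\gamma\notin\Gamma$. Along a subsequence with $\Lambda_n\to\Lambda(\gamma)$ we have
$$g_\gamma(-10n)\ge\delta_n-|\Lambda_n-\Lambda(\gamma)|\to\omega\operatorname{dist}(\{0,\Lambda(\gamma)\},D)>0.$$
On the other hand $g_\gamma(5-10n)<0$ for all $n$. Therefore
$$\max\{0,g_\gamma(\xi)\}\ \text{ converges as }\xi\to-\infty\quad\Longleftrightarrow\quad\gamma\in\Gamma. \tag{2.10}$$

Next we construct the operator. The function $h(\eta)=\eta\,g(\log\eta)$ is Lipschitz on $(0,1]$. Extend it to a Lipschitz function on $\mathbb R$; then $h(0)=0$. Take $K>\operatorname{Lip}(h)$, use Lemma 4 with $m=1$, and set
$$Ty=\max\Big\{0,\ \pi_0(y)+\frac{h(\pi_1y)}K\Big\}e_0,\qquad u=Ke_1,\qquad A=I-T.$$
The map $T$ is nonexpansive, and $\pi_0(Ay)=\min\{\pi_0y,\,-h(\pi_1y)/K\}$. Put $\sigma=\pi_0(x_\gamma(s))$. By (1.5) and (1.7),
$$c\min\Big\{\pi_0v,-\frac{h(\pi_1v)}K\Big\}+\min\Big\{\pi_0w,-\frac{h(\pi_1w)}K\Big\}=-s\sigma. \tag{2.11}$$
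By Lemma 5 and the identity $cV=1-W$,
$$Q:=\frac{c\,h(\pi_1v)+h(\pi_1w)}{sK}=g_\gamma(\log(sKW))+O(s).$$

By Lemmas 2 and 5 there is a constant $B$ such that, for small $s$, the numbers $\pi_0v-\sigma$, $\pi_0w-\sigma$, $h(\pi_1v)/K$ and $h(\pi_1w)/K$ all have modulus at most $Bs$. We draw three conclusions from (2.11):

- $\sigma\ge Q$, since each minimum is at most its second entry.
- $\sigma\ge-Bs$, since otherwise the left side is negative and the right side positive.
- If $\sigma\ge2Bs$, each minimum equals its second entry, and so $\sigma=Q$.

It follows that $\sigma=\max\{0,Q\}+O(s)$. Since $x_\gamma(s)=\sigma e_0+O(s)$, the assertion follows from (2.10). □

Combining these theorems, we obtain the classification announced in Section 1.

**Corollary 1.** *Let $E$ be finite-dimensional. Let $A$ range over the $m$-accretive operators in $E$ that have a zero, and let $u$ range over $E$.*

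*(i) If $\nu(E)=0$, then always $\Gamma(A,u)=[0,1]$ and $P$ is constant.*

*(ii) If $\nu(E)=1$, the sets $\Gamma(A,u)$ are exactly $[0,1]$ and the closed subsets of $[0,1]$ omitting $1$, and $P$ is always constant.*

*(iii) If $\nu(E)\ge2$, the sets $\Gamma(A,u)$ are exactly the closed subsets of $[0,1]$, and $P$ need not be constant.*

*Consequently, each of the following properties of $E$ is equivalent to $\nu(E)\le1$: convergence of (1.2) always implies convergence of (1.3); the limit of (1.3) never depends on $\gamma$.*

*Proof.* A smooth finite-dimensional space is uniformly smooth, so (i) follows from Reich's theorem and Theorem 3. Part (ii) follows from Theorems 1, 3, 4 and 5, the set $[0,1]$ being attained by $A=0$. Part (iii) follows from Theorems 1 and 2. □

**Remark.** The same proof gives the conclusion of (ii) for every nonsmooth Banach space with 2-uniformly rotund dual, for example $L^p\oplus_\infty L^q$ with $1<p,q<\infty$. It gives (iii) for every Banach space with $\nu(E)\ge2$. We do not classify the infinite-dimensional spaces with $\nu(E)\le1$ whose dual is not 2-uniformly rotund.

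## References

[1] Aoyama, K., Toyoda, M., Approximation of zeros of accretive operators in a Banach space. Israel J. Math. 220 (2017), 803-816.

[2] Barbu, V., Nonlinear Semigroups and Differential Equations in Banach Spaces. Noordhoff, 1976.

[3] Ceng, L. C., Khan, A. R., Ansari, Q. H., Yao, J. C., Strong convergence of composite iterative schemes for zeros of $m$-accretive operators in Banach spaces. Nonlinear Anal. 70 (2009), 1830-1840.

[4] Jung, J. S., Strong convergence of iterative schemes for zeros of accretive operators in reflexive Banach spaces. Fixed Point Theory Appl. 2010, Article ID 103465.

[5] Kim, T. H., Xu, H. K., Strong convergence of modified Mann iterations. Nonlinear Anal. 61 (2005), 51-60.

[6] Kohlberg, E., Neyman, A., Asymptotic behavior of nonexpansive mappings in normed linear spaces. Israel J. Math. 38 (1981), 269-275.

[7] Kopecká, E., Reich, S., Nonexpansive retracts in Banach spaces. Banach Center Publ. 77 (2007), 161-174.

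[8] Novikov, I., Asymptotic value in zero-sum stochastic games with vanishing stage duration and public signals. arXiv:2403.07467.

[9] Qin, X., Su, Y., Approximation of a zero point of accretive operator in Banach spaces. J. Math. Anal. Appl. 329 (2007), 415-424.

[10] Reich, S., Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. 75 (1980), 287-292.

[11] Sorin, S., Vigeral, G., Operator approach to values of stochastic games with varying stage duration. Internat. J. Game Theory 45 (2016), 389-410.

[12] Su, Y., Qin, X., Strong convergence for accretive operators in Banach spaces. Novi Sad J. Math. 36, No. 2 (2006), 43-55.

[13] Sullivan, F., A generalization of uniformly rotund Banach spaces. Canad. J. Math. 31 (1979), 628-636.

[14] Xu, H. K., Strong convergence of an iterative method for nonexpansive and accretive operators. J. Math. Anal. Appl. 314 (2006), 631-643.

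[15] Ziliotto, B., A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games. Math. Oper. Res. 41 (2016), 1522-1534.

[16] Ziliotto, B., Tauberian theorems for general iterations of operators: applications to zero-sum stochastic games. Games Econom. Behav. 108 (2018), 486-503.
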